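# AN UNDIRECTED NETWORK IS HARD AT ONLY A FEW MEMORY LENGTHS: NEAR-OPTIMAL CONTROL OF RESTLESS BANDITS WITH DELAYED-DIFFUSED EXTERNALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a restless bandit with delayed-diffused externality, each activation creates exposure that spreads over a network and fades after about $\tau$ steps. The existing guarantee for this model is informative only under weak coupling. We determine the cost of near-optimal planning at any fixed coupling strength, for mixing arms with state-independent injections. The network may be any symmetric stochastic matrix, or the random walk on any graph of bounded average degree.

At every fixed, sufficiently large $\tau$, near-optimal planning is NP-hard. We prove, however, that a single network cannot be hard at many values of $\tau$. On every such network with $N$ arms, an $\varepsilon$-optimal index policy can be computed in time polynomial in $N$ and $\tau$, except on $O(\log N/\log\log N)$ octaves of $\tau$. Within any $K$ octaves, most memory lengths need only an additional factor $\exp(O(N^{O(1/K)}))$. Both bounds are tight, up to their constants, under the randomized exponential time hypothesis. The proof rests on a new regularity theorem: at each time scale a reversible diffusion splits into nearly isolated blocks of bounded dimension, and the logarithms of these dimensions share a budget of $O(\log N)$ across scales, apart from a constant per scale.

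## 1 INTRODUCTION

Restless multi-armed bandits (RMABs) model the repeated allocation of a scarce intervention among $N$ evolving units. They are useful largely because simple policies become near-optimal as $N$ grows (Whittle, 1988; Weber & Weiss, 1990), even when all arms differ (X. Zhang et al., 2025). These results require that arms interact only through the budget.

Anonymous (2026) introduced the **Delayed-Diffused Externality RMAB (DDE-RMAB)**, in which arms also interact through an exposure field that persists and spreads along a graph. They proposed the Propagation-Adjusted Index (PAI) and asked whether index-based control can remain scalable under such externalities. Their performance bound contains a term proportional to the off-diagonal mass of the propagation matrix. That term does not vanish as the network or the memory grows.

Other approaches give a constant-factor guarantee for each Bellman update (H. Zhang et al., 2025), require a dense graph limit (Hu et al., 2022), or require convexity and weak pairwise interactions (Jackson & Lacker, 2023). A parameter that distinguishes the DDE-RMAB from these models is the **memory length** $\tau$ of the externality. A longer memory couples more arms, but it also smooths the coupling. We therefore ask:

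> *Given an arbitrary network, at which memory lengths can a near-optimal index policy be computed efficiently?*

The answer is a conservation law. Any one memory length can be hard, but each network has a limited amount of hardness to distribute among them. Our contributions are as follows.

- **A near-optimal index policy.** We compute an $\varepsilon$-optimal policy in time $(N\tau)^{O(1)}\exp(\exp(O(1+h(\tau))))$, where $h$ does not depend on the arms and $\int h(\tau)\,d\tau/\tau\le\log N$ (Theorem 2). We assume no expansion, density, convexity, monotonicity or weak coupling.
- **Polynomial time at almost every memory length.** For $\tau=N^x$, the running time is polynomial for all exponents $x>0$ outside a set of measure $O(1/\log\log N)$ (Corollary 1).
- **A regularity theorem for diffusions.** The structural result behind the algorithm holds for every finite reversible Markov chain (Theorem 1).
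- **A matching lower bound.** One network can force time $\exp(N^{\Omega(1/K)})$ at every memory length in $K$ consecutive octaves (Theorem 3). The largest possible number of hard octaves is thus $\Theta(\log N/\log\log N)$.

## 2 DDE-RMABs

**Dynamics and objective.** Arm $i\in[N]$ has a state $s_i^t\in\mathcal S_i$ and an exposure $z_i^t\ge0$. The controller sees the full history and chooses $a^t\in\{0,1\}^N$ with $\sum_i a_i^t\le M$. Arms then move independently, $s_i^{t+1}\sim\mathbb P_i(\cdot\mid s_i^t,a_i^t,z_i^t)$, and

$$z^{t+1}=\alpha P^\top z^t+\beta\odot a^t,\qquad z^0=0.$$

The initial states are arbitrary. The value per arm and per step is

$$v^\pi=\frac{1-\gamma}{N}\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\sum_i r_i(s_i^t,a_i^t,z_i^t),\qquad v^\star=\sup_\pi v^\pi .$$

The memory length is $\tau=1/(1-\alpha)$. An *octave* is an interval $[\tau,2\tau]$, and we measure sets of memory lengths by $d\tau/\tau$.

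**Standing assumptions.** Fix constants $\bar d,S,L_z$ and $\theta\in(0,1]$.

1. *Undirected propagation.* $P$ is row-stochastic, and there are given numbers $d_i\ge1$ with $d_iP_{ij}=d_jP_{ji}$ and $\sum_i d_i\le\bar dN$.
2. *Fixed exposure scale.* $\beta_i=(1-\alpha)b_i$ with $b_i\in[0,1]$, and $\alpha\le\gamma<1$.
3. *Regular, mixing arms.* $|\mathcal S_i|\le S$ and $|r_i|\le1$. Rewards and kernels are $L_z$-Lipschitz in $z$, the latter in total variation. Also $\|\mathbb P_i(\cdot|s,a,z)-\mathbb P_i(\cdot|s',a',z)\|_{\rm TV}\le1-\theta$ for all arguments.

The first assumption covers every symmetric stochastic $P$ and the row-normalized Barabási–Albert graphs of Anonymous (2026). The second keeps the total exposure from one activation fixed as $\tau$ varies, and makes the effective horizon at least as long as the memory. The coupling strength $L_z$ may be any constant.

**Normalized exposure.** Put $w_i=d_i/\sum_jd_j$, $y_i=z_i/d_i$ and $u_i=b_ia_i/d_i$. Reversibility gives

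$$y^t=(\mathcal Ku)^t:=(1-\alpha)\sum_{s<t}(\alpha P)^{t-1-s}u^s\in[0,1]^N .$$

The norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ are weighted by $w$. The operator $P$ is self-adjoint and contracts both norms. Moreover,

$$\tfrac1N\textstyle\sum_i|z_i-z_i'|\le\bar d\,\|y-y'\|_1,\qquad \|u-u'\|_1\le\tfrac1N\sum_i|a_i-a_i'|. \tag{1}$$

## 3 A PLANNED-EXPOSURE INDEX

The policy plans the exposure field offline. Online, each arm is scored using only its own observations.

### 3.1 EXPOSURE PLANS

Fix $\delta\le1/4$ with $1/\delta$ an integer, and assume $\tau\ge\delta^{-4}$ and $N\ge\delta^{-2}$. Set

$$W=2\lceil\delta^2\tau\rceil,\qquad J=\delta^{-3},\qquad B=JW\in[2\tau/\delta,\,4\tau/\delta].$$

Time is divided into *episodes* of length $B$, each made of $J$ *windows* of length $W$. The even times of a window form one *slot*, and its odd times form another. For a sequence $(f^t)_{t<B}$ of vectors, write

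$$\|f\|_\omega=\sum_{t<B}\omega_t\|f^t\|_1,\qquad \omega_t=\gamma^t\Big/\sum_{s<B}\gamma^s .$$

A **plan** assigns to each slot $k$ of an episode a target $\hat y^k\in[0,1]^N$ and distributions $x_i^k$ on $\mathcal S_i\times\{0,1\}$. Put $\hat z_i^k=d_i\hat y_i^k$. For the two slots $k,k'$ of each window, in either order, we require

$$\sum_ax_i^{k'}(s',a)=\sum_{s,a}x_i^k(s,a)\,\mathbb P_i(s'\mid s,a,\hat z_i^k). \tag{2}$$

A superscript $t$ denotes the slot containing $t$ modulo $B$. Let $p_i^t=\sum_sx_i^t(s,1)$ and $\hat u_i^t=b_ip_i^t/d_i$. The plan's **score** is $F=\mathrm{Rew}-\Lambda\,\mathrm{Err}$, where $\Lambda=(2+3L_z\bar d)/\theta$ and

$$\mathrm{Rew}=\sum_{t<B}\frac{\omega_t}N\sum_{i,s,a}x_i^t(s,a)\,r_i(s,a,\hat z_i^t),$$

$$\mathrm{Err}=\|\hat y-\mathcal K\hat u\|_\omega+\sum_{t<B}\frac{\omega_t}{N}\Big(\sum_ip_i^t-M\Big)_+ .$$

For fixed $\hat y$, maximizing $F$ is a linear program. The difficulty lies in choosing $\hat y$.

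### 3.2 POLICY AND IMPLEMENTATION

Each arm carries a reference state $\tilde s_i$, a device adapted from the virtual advice of Hong et al. (2023).

> **Algorithm 1: Planned-exposure index.** At each time $t$:
> 1. If $t$ starts a window, draw each $\tilde s_i^t$ independently from the state marginal of $x_i^t$.
> 2. Set $I_i^t=x_i^t(a=1\mid\tilde s_i^t)-\xi_i^t$, with independent uniform $\xi_i^t\in(0,1)$. Set $\tilde a_i^t=\mathbf 1\{I_i^t>0\}$.
> 3. Activate the arms with positive index, keeping the $M$ largest if there are more than $M$.
> 4. Observe $s_i^{t+1}$. Independently for each arm, draw $\tilde s_i^{t+1}$ from its conditional law under a maximal coupling of $\mathbb P_i(\cdot|s_i^t,a_i^t,z_i^t)$ and $\mathbb P_i(\cdot|\tilde s_i^t,\tilde a_i^t,\hat z_i^t)$.

One step costs a multiplication by $P^\top$, $O(N)$ local operations and a top-$M$ selection.

## 4 THEORETICAL ANALYSIS

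**Roadmap.** Reachable exposure fields are smooth (Lemma 1). Smooth fields are low-dimensional on the cells of a suitable partition (Theorem 1). Plans can therefore be enumerated cell by cell (Propositions 1–3). All proofs are in Appendix B. In the lemma and propositions, $O(\cdot)$ hides only the standing constants.

**Smoothness.** For scalar or vector-valued $f$ on $[N]$, define

$$\mathcal E(f)=\tfrac12\sum_{i,j}w_i(P^2)_{ij}\,|f(i)-f(j)|^2 .$$

A bar over a sequence denotes its average within each slot.

**Lemma 1 (Exposure is smooth).** *Let $u^t\in[0,1]^N$ for $t<B$, and let $y=\mathcal Ku$. For every $t<B$,*

$$\mathcal E(y^t)\le2/\tau,\qquad\|y^t-\bar y^t\|_2=O(\delta),\qquad\|y^t-(\mathcal K\bar u)^t\|_2=O(\delta).$$

**An entropy profile.** Let $L_{ij}=\mathbf 1\{i=j\}-\sqrt{w_i/w_j}\,(P^2)_{ij}$. Define

$$\Phi(T)=\max_{\rho\succeq0,\ \operatorname{diag}\rho=w}\big[-\operatorname{Tr}\rho\log\rho-T\operatorname{Tr}\rho L\big],\qquad\Psi(\lambda)=\min_{T\in\{0,1,2,\dots\}}\big[\Phi(T)+\lambda T\big].$$

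The matrix $L$ is symmetric, $0\preceq L\preceq I$, and $L\sqrt w=0$. Taking $\rho=\sqrt w\sqrt w^\top$ shows $\Phi\ge0$, and clearly $\Phi\le\log N$. Hence $\Psi$ is nondecreasing, with values in $[0,\log N]$. Informally, $\Psi(\lambda)$ is the largest entropy of a unit-vector embedding of the network with energy $\lambda$.

**Theorem 1 (Regularity of reversible diffusions).** *Let $(X_m)$ be a stationary reversible chain on $[N]$ with kernel $P$ and positive stationary law $w$. Let $0<\lambda'\le\lambda\le1$, $\delta\in(0,1)$ and $\Delta=\Psi(2\lambda)-\Psi(\lambda'/2)$. In time polynomial in $N$, $1/\lambda'$, $1/\delta$ and $1/\min_iw_i$, one can sample a partition $\mathcal A$ of $[N]$ and subspaces $U_A\subseteq\mathbb R^A$ for $A\in\mathcal A$, independently of the chain, such that:*

1. *$\Pr(X_0\text{ and }X_m\text{ lie in different cells})\le4\sqrt{(m+2)\lambda'}$ for all $m\ge0$;*
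2. *every $f\in[0,1]^N$ with $\mathcal E(f)\le\lambda$ satisfies $\mathbb E\operatorname{dist}_{L^2(w)}(f,\bigoplus_AU_A)^2\le\delta^2$;*
3. *$\dim U_A\le D:=2\exp(8(1+\Delta)/\delta^2)$ for every cell.*

The dimension is controlled by an *increment* of $\Psi$, and these increments telescope across scales.

**From regularity to planning.** Apply Theorem 1 with

$$\lambda=2/\tau,\qquad\lambda'=\delta^3/(80\tau). \tag{3}$$

Since $B+1\le5\tau/\delta$, the probability in item 1 is at most $\delta$ for all $m<B$.

For each cell, take an orthonormal basis of $U_A$ under the weights $w_i/w(A)$. Let its coefficients range over a grid of mesh $\delta/\sqrt D$ in $[-1,1]$, and clip the resulting functions to $[0,1]$. This gives a set $Y_A$ of at most $(3\sqrt D/\delta)^D$ functions. Every $f$ as in item 2 has expected distance at most $2\delta$ from $\prod_AY_A$. Call a plan **admissible** if each $\hat y^k$ lies in $\prod_AY_A$, and let $F^\star$ be the best admissible score.

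**Proposition 1 (Plans can be executed).** *For every plan, Algorithm 1 has value at least $F-O(\delta)$.*

**Proposition 2 (Plans match adaptive policies).** *$\mathbb EF^\star\ge v^\star-O(\delta)$.*

**Proposition 3 (Plans can be optimized).** *An admissible plan with $\mathbb EF\ge\mathbb EF^\star-O(\delta)$ can be found in time $C_\delta(N\tau)^{O(1)}\max_A|Y_A|^{2J}$, where $C_\delta$ depends only on $\delta$ and the standing constants.*

**Theorem 2 (Conservation of hardness).** *For each $\varepsilon>0$ there are a constant $C$, depending only on $\varepsilon$ and the standing constants, and a randomized algorithm with the following property. For every network with $N\ge C$ there is a function $h\ge0$ such that*

$$\int_0^\infty h(\tau)\,\frac{d\tau}\tau\le\log N .$$

*For every $\tau\ge C$, and all arms, budgets and discounts satisfying the standing assumptions, the algorithm returns an index policy $\pi$ with $\mathbb E\,v^\pi\ge v^\star-\varepsilon$. Its running time is*

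$$(N\tau)^{O(1)}\exp\big(\exp(C(1+h(\tau)))\big),$$

*where the degree of the polynomial is absolute.*

**Corollary 1 (Few memory lengths are hard).** *For every such network:*

1. *The running time is polynomial in $N$ and $\tau$ for all $\tau\ge C$ outside a set of measure at most $2C\log N/\log\log N$.*
2. *For $\tau_1\ge C$, $K\ge1$ and $\zeta\in(0,1)$, the running time is $(N\tau)^{O(1)}\exp(e^CN^{2C/(\zeta K)})$ on all but a fraction $\zeta$ of $[\tau_1,2^K\tau_1]$.*

*The exceptional sets do not depend on the arms, the budget or the discount.*

**Scope.** The error is additive per arm, so the results are informative in the Weber–Weiss regime, where $M$ is proportional to $N$. The exceptional set may contain all short memory lengths. The next section shows that this is unavoidable.

## 5 A MATCHING LOWER BOUND

The randomized exponential time hypothesis (rETH) states that, for some $\epsilon>0$, no bounded-error algorithm solves $n$-variable 3-SAT in time $O(2^{\epsilon n})$.

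The lower bound uses symmetric $P$, the budget $M=N$, and identical one-state arms with $b_i=1$ and reward

$$r=\tfrac14\big[(u-y)y-3(|y|-\tfrac13)_+\big],\qquad u=2a-1,\quad y=2\min(z,1)-1. \tag{4}$$

These arms satisfy the standing assumptions. The time of a controller bounds both its preprocessing and each of its decisions.

**Theorem 3 (The trade-off is tight).** *There are absolute constants $\varepsilon_0,c,\tau_0>0$ such that the following hold for the instances above.*

1. *For each fixed rational $\tau\ge\tau_0$, no polynomial-time controller has expected gap at most $\varepsilon_0$ on all instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Let $K=K(N)\ge1$ be a nondecreasing, polynomial-time computable integer function with $K\le c\log N/\log\log N$ for large $N$. Under rETH, no controller running in time $N^{O(1)}\exp(N^{c/K})$ has expected gap at most $\varepsilon_0$ on all instances. This holds even if it may choose $\tau\in[\tau_0,2^K\tau_0]$ after seeing the network.*

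Item 1 applies to every polynomial-time policy, including PAI. Item 2 matches the exponent $1/K$ in Corollary 1. With $K=\lfloor(c/2)\log N/\log\log N\rfloor$, it excludes polynomial time throughout $\Omega(\log N/\log\log N)$ octaves, matching the size of the exceptional set.

## 6 CONCLUSION

Near-optimal control of delayed and diffused externalities is intractable when the network is chosen to suit the memory length. On any given undirected network, it is tractable at almost every memory length, and an index policy suffices. An entropy profile of total height at most $\log N$ accounts for the trade-off between these two statements.

## A RELATED WORK

**Networked control.** The model is due to Anonymous (2026), following the one-hop externalities of Herlihy & Dickerson (2023). X. Zhang et al. (2025) obtain an $O(N^{-1/2})$ gap for heterogeneous arms coupled only by budgets. Jackson & Lacker (2023) bound the loss from decentralization for convex costs, and on regular graphs their bound vanishes as the degree grows. Schmidt & Cui (2026) prove convergence of optimal values along locally convergent graphs, under compactness and equicontinuity assumptions. We know of no earlier result relating the cost of planning on one network across memory lengths.

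**Spectral decompositions.** Subspace enumeration is due to Kolla and Tulsiani (see Kolla, 2011). Frieze & Kannan (1999) and Oveis Gharan & Trevisan (2012) give regularity lemmas for dense graphs and for graphs with few large eigenvalues.

The closest predecessor of Theorem 1 is the decomposition of Arora et al. (2010), whose heat-kernel argument was refined by O'Donnell & Witmer (2012). It produces pieces with a small power of $N$ many slow modes, where "slow" is measured against a threshold *below* the cutting loss. Planning needs the opposite order, $\lambda\gg\lambda'$. Theorem 1 reaches this regime by sharing the cost among scales, and it can give constant dimension.

**Borrowed tools.** We use matrix Gibbs states for semidefinite programs (Arora & Kale, 2007), log-convexity of positive matrix products (Kingman, 1961), and correlated sampling (Kleinberg & Tardos, 2002; Barak et al., 2008). We also use averaging by occupation measures (Borkar & Gaitsgory, 2007) and knapsack rounding (Frieze & Clarke, 1984). Charging bad scales to a monotone quantity is a classical principle (Cheeger, 2012). The new ingredients are the use of the profile $\Psi$ and inequalities (6) and (8), which convert its increments into dimension bounds.

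## B DETAILED PROOFS

### B.1 Proof of Lemma 1

For $n\ge0$, the operator norm of $(I-P^2)P^n$ is at most $\max_{0\le x\le1}(1-x^2)x^n\le2/(n+2)$. Expanding $\mathcal E(y^t)=\langle y^t,(I-P^2)y^t\rangle$ gives

$$\mathcal E(y^t)\le(1-\alpha)^2\sum_{n\ge0}(n+1)\alpha^n\frac2{n+2}\le\frac2\tau .$$

Suppose $t$ and $t+2m$ share a slot. Entrywise, $|y^{t+2m}-P^{2m}y^t|\le1-\alpha^{2m}\le W/\tau$. Also $\|(I-P^{2m})y^t\|_2^2\le m\,\mathcal E(y^t)\le W/\tau$. Since $W/\tau\le4\delta^2$, the second claim follows.

For the third claim, split $(\mathcal K(u-\bar u))^t$ by windows. The current window contributes norm at most $W/\tau$. In a slot of the $j$-th preceding window, all lags are at least $(j-1)W$ and differ by even numbers below $W$. The vectors $u^s-\bar u^s$ sum to zero over that slot. We may therefore replace $(\alpha P)^m$ by $(\alpha P)^m-(\alpha P)^{m_0}$, where $m_0$ is the slot's smallest lag. This operator has norm at most $\max_{0\le x\le1}x^{j-1}(1-x)\le1/j$. The total is at most $(W/\tau)(1+\sum_{j\le J}1/j)=O(\delta)$. ∎

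### B.2 Proof of Theorem 1

In this proof, $|\cdot|$ is the unweighted Euclidean norm. For scalar $f$, we have $\mathcal E(f)=(\sqrt w\odot f)^\top L(\sqrt w\odot f)$.

**Step 1: Gibbs states with prescribed diagonal.** Fix $T\ge0$ and consider the convex function

$$\varphi\mapsto\operatorname{Tr}e^{-TL-\operatorname{diag}\varphi}+\sum_iw_i\varphi_i,\qquad\varphi\in\mathbb R^N .$$

For symmetric $H$, Jensen's inequality gives $(e^{-H})_{ii}\ge e^{-H_{ii}}$. The function is therefore at least $\sum_i(e^{-T-\varphi_i}+w_i\varphi_i)$, so it attains its minimum at some $\varphi^T$. Stationarity says that $\rho_T=e^{-TL-\operatorname{diag}\varphi^T}$ has diagonal $w$.

For any $\rho\succeq0$ with diagonal $w$, nonnegativity of matrix relative entropy gives

$$-\operatorname{Tr}\rho\log\rho\le-\operatorname{Tr}\rho\log\rho_T=T\operatorname{Tr}\rho L+\sum_iw_i\varphi^T_i,$$

with equality at $\rho_T$. Hence, for all $T'\ge0$,

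$$\Phi(T)=\sum_iw_i\varphi_i^T,\qquad\Phi(T')\ge\Phi(T)+(T-T')\operatorname{Tr}\rho_TL. \tag{5}$$

**Step 2: an information inequality.** Let $T>0$, $R=\rho_T^{1/2}$ and $q_{ic}=R_{ic}^2$. Then $q$ is a probability distribution on $[N]^2$ with both marginals $w$. We claim that

$$\sum_{i,c}q_{ic}\log\frac{q_{ic}}{w_iw_c}\ge\Phi(T). \tag{6}$$

For real $x$, put $R(x)=\exp(-(TL+x\operatorname{diag}\varphi^T)/2)$. The off-diagonal entries of $-L$ are nonnegative. Thus $R(x)_{ic}$ is positive when $i,c$ lie in the same component of $P^2$, and zero otherwise. The sums below run over the positive entries.

By the Lie product formula, $R(x)_{ic}$ is a limit of nonnegative combinations of exponentials in $x$. It is therefore log-convex in $x$, and

$$\log R(0)_{ic}\ge\log R_{ic}-R'(1)_{ic}/R_{ic}.$$

Furthermore,

$$\sum_{i,c}R_{ic}R'(1)_{ic}=\tfrac12\,\partial_x\operatorname{Tr}R(x)^2\big|_{x=1}=-\tfrac12\sum_iw_i\varphi_i^T=-\tfrac12\Phi(T).$$

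Averaging against $q$ yields $\sum q\log R(0)\ge\frac12\sum q\log q+\frac12\Phi(T)$.

Since $L\sqrt w=0$, the numbers $\sqrt{w_iw_c}\,R(0)_{ic}$ form a probability distribution. Gibbs' inequality gives $\sum q\log R(0)\le\sum q\log q-\frac12\sum q\log(w_iw_c)$. The two bounds prove (6).

**Step 3: choosing the scale.** Let $T_0$ attain $\Psi(\lambda')$, and from now on set $T=T_0+1$. Minimality gives $\Phi(T_0)-\Phi(T)\le\lambda'$. Also

$$\Psi(\lambda'/2)\le\Phi(T_0)+\lambda'T_0/2=\tfrac12\big(\Phi(T_0)+\Psi(\lambda')\big).$$

Together with (5), these imply

$$\operatorname{Tr}\rho_TL\le\lambda',\qquad\Phi(T)\ge2\Psi(\lambda'/2)-\Psi(\lambda')-\lambda'. \tag{7}$$

Define unit vectors $\psi(i)=(R_{ic}/\sqrt{w_i})_{c\in[N]}$. Then $\mathcal E(\psi)=\operatorname{Tr}\rho_TL\le\lambda'$.

**Step 4: one small subspace per label.** Let $T'$ attain $\Psi(2\lambda)$. For each label $c\in[N]$, define

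$$G_c(i)=\log\Big(\frac12+\frac{q_{ic}}{2w_iw_c}\Big),\qquad H_c=T'L+\operatorname{diag}(\varphi^{T'}-G_c).$$

The Golden–Thompson inequality states that $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}e^Xe^Y$ for symmetric $X,Y$ (Bhatia, 1997). It gives

$$\operatorname{Tr}e^{-H_c}\le\sum_iw_ie^{G_c(i)}=1 .$$

Consequently $H_c\succeq0$. Let $\Gamma=8(1+\Delta)/\delta^2$, and let $\Pi_c$ project onto the eigenspaces of $H_c$ with eigenvalue at most $\Gamma$. The same trace bound gives $\operatorname{rank}\Pi_c\le e^\Gamma$.

Take $f$ as in item 2, and define unit vectors $g(i)=(f(i)/2,\sqrt{1-f(i)^2/4})$. Then $\mathcal E(g)\le\mathcal E(f)\le\lambda$. Applying $1-xx'\le(1-x)+(1-x')$, valid for $x,x'\le1$, to inner products of unit vectors shows

$$\mathcal E(\psi\otimes g)\le\mathcal E(\psi)+\mathcal E(g)\le2\lambda .$$

Put $\nu_{c,l}=(R_{ic}g_l(i))_i$ for $l=1,2$, so that $\sum_l\nu_{c,l}(i)^2=q_{ic}$. Using (5), (6) and (7) in turn,

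$$\begin{aligned}\sum_{c,l}\nu_{c,l}^\top H_c\nu_{c,l}&=T'\mathcal E(\psi\otimes g)+\Phi(T')-\sum_{i,c}q_{ic}G_c(i)\\&\le\Psi(2\lambda)-\Phi(T)+\log2\ \le\ 2(1+\Delta).\end{aligned} \tag{8}$$

Since $H_c\succeq\Gamma(I-\Pi_c)$, we obtain $\sum_c|(I-\Pi_c)\nu_{c,1}|^2\le\delta^2/4$.

Where $R_{ic}>0$, define $f_c(i)=2(\Pi_c\nu_{c,1})_i/R_{ic}$. This function lies in a space $U_c$ that does not depend on $f$ and has dimension at most $e^\Gamma$. Moreover,

$$\sum_{i,c}q_{ic}\,(f(i)-f_c(i))^2\le\delta^2. \tag{9}$$

**Step 5: sampling labels.** Let $\mu_i(c)=q_{ic}/w_i=\psi_c(i)^2$. Draw independent standard exponentials $E_c$, and set $\ell(i)=\arg\min_cE_c/\mu_i(c)$. Then $\ell(i)$ has law $\mu_i$. Whenever $\mu_i(c)\mu_j(c)>0$,

$$\Pr(\ell(i)=\ell(j)=c)=\Big[\sum_{c'}\max\Big(\frac{\mu_i(c')}{\mu_i(c)},\frac{\mu_j(c')}{\mu_j(c)}\Big)\Big]^{-1}\ge\frac{\min(\mu_i(c),\mu_j(c))}{1+\|\mu_i-\mu_j\|_{\rm TV}} .$$

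Summing over $c$ and applying Cauchy–Schwarz gives

$$\Pr(\ell(i)\ne\ell(j))\le2\|\mu_i-\mu_j\|_{\rm TV}\le2|\psi(i)-\psi(j)|.$$

For even $m$, we have $I-P^m\preceq(m/2)(I-P^2)$ on $L^2(w)$. Hence $\mathbb E|\psi(X_0)-\psi(X_m)|^2\le m\lambda'$, and

$$\Pr(\ell(X_0)\ne\ell(X_m))\le2\sqrt{m\lambda'}\qquad(m\text{ even}). \tag{10}$$

**Step 6: the partition.** To handle odd lags, draw $n(i)\sim P(i,\cdot)$ independently for each $i$. Let $\mathcal A$ group the vertices by the unordered pair $\{\ell(i),\ell(n(i))\}$.

For odd $m$, each of $(X_0,n(X_m))$ and $(n(X_0),X_m)$ is distributed as a pair at lag $m+1$. For even $m$, use the pairs $(X_0,X_m)$ and $(n(X_0),n(X_m))$. On the event $X_0\ne X_m$, the latter is obtained by extending the path by one independent step at each end. On the complementary event, the cells agree trivially. Two applications of (10) now give item 1.

For a cell $A$ with labels $\{c,c'\}$, let $U_A$ consist of the functions that agree with a member of $U_c$ on $A\cap\{\ell=c\}$ and with a member of $U_{c'}$ on $A\cap\{\ell=c'\}$. This gives item 3. The function $i\mapsto f_{\ell(i)}(i)$ lies in $\bigoplus_AU_A$, and its expected squared distance from $f$ is the left side of (9). This gives item 2.

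**Computation.** The minimizers $T_0,T'$ are at most $(\log N)/\lambda'$, so they can be found by scanning. Step 1 gives $-T\le\varphi_i^T\le(T+\log N)/w_i$. On this box, the Hessian of the objective is bounded below by the least eigenvalue of $e^{-TL-\operatorname{diag}\varphi}$, which is at least $e^{-\mathrm{poly}}$. The ellipsoid method therefore finds $\varphi^T$ to polynomially many bits in polynomial time.

The remaining steps are eigendecompositions and sampling. The matrices $R$ and $H_c$ depend smoothly on the potentials, and an approximate eigendecomposition of $H_c$ is an exact one for a nearby matrix. Finite precision thus changes the inequalities used above by exponentially small amounts, which we suppress. ∎

### B.3 Proof of Proposition 1

Write $[c]_\gamma=(1-\gamma)\sum_t\gamma^tc_t$. For $B$-periodic sequences, this equals the $\omega$-average. We use the elementary bound

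$$(1-\gamma)\sum_{n\ge1}\gamma^{nm}\le1/m\qquad(m\ge1). \tag{11}$$

At time $nB+t$, injections from earlier episodes contribute at most $\alpha^t\mathbf 1\{n\ge1\}$ to each normalized exposure. By (11), this *carry-over* has discounted average at most $\tau/B\le\delta$.

**Reference arms.** Given the whole past, the next reference states are independent and follow the planned kernels. The processes $(\tilde s_i^t,\tilde a_i^t)_t$ are therefore independent Markov chains. By (2), their marginals are $x_i^t$. By the mixing assumption, $|\operatorname{Cov}(\tilde a_i^s,\tilde a_i^t)|\le(1-\theta)^{|t-s|}$.

**Budget.** Let $o_t=\mathbb E(\sum_i\tilde a_i^t-M)_+/N$, the expected fraction of arms with $a_i^t\ne\tilde a_i^t$. Independence gives $o_t\le(\sum_ip_i^t-M)_+/N+N^{-1/2}$.

**Exposure.** Let $\tilde y$ be the normalized exposure generated by $\tilde a$. Each coordinate has the form $\sum_{i,s}c_{is}\tilde a_i^s$, with $0\le c_{is}\le1/\tau$ and $\sum c_{is}\le1$. Its variance is at most $(2/\theta)\sum c_{is}^2\le2/(\theta\tau)$. Its mean is the corresponding coordinate of $(\mathcal K\hat u)^{t\bmod B}$, plus carry-over.

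By (1), $\mathbb E\|y^t-\tilde y^t\|_1\le(1-\alpha)\sum_{s<t}\alpha^{t-1-s}o_s$, whose discounted average is at most $[o]_\gamma$. With $e_t=\mathbb E\|y^t-\hat y^t\|_1$, we conclude that both $[o]_\gamma$ and $[e]_\gamma$ are at most $\mathrm{Err}+O(\delta)$.

**States and rewards.** Let $m_t$ be the expected fraction of arms with $(s_i^t,a_i^t)\ne(\tilde s_i^t,\tilde a_i^t)$. Maximal coupling gives

$$m_{t+1}\le(1-\theta)m_t+L_z\bar d\,e_t+o_{t+1}+\mathbf 1\{W\text{ divides }t+1\}.$$

By (11), $\theta[m]_\gamma\le L_z\bar d[e]_\gamma+[o]_\gamma+(1-\gamma)+1/W$. Since $1-\gamma\le1/\tau$,

$$\mathrm{Rew}-v^\pi\le2[m]_\gamma+L_z\bar d[e]_\gamma\le\Lambda\,\mathrm{Err}+O(\delta).\qquad∎$$

### B.4 Proof of Proposition 2

Run any policy $\pi$ independently of the partition. Independently select episode $n$ with probability $(1-\gamma^B)\gamma^{nB}$, and relabel its times $0,\dots,B-1$. Its expected $\omega$-weighted reward per arm is $v^\pi$. We convert this trajectory into an admissible plan.

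**Targets.** Let $u$ be the injections in this episode, and let $y_\circ=\mathcal Ku$. The carry-over bound gives $\mathbb E\|y-y_\circ\|_\omega\le\delta$. By Lemma 1 and convexity, every slot average of $y_\circ$ has energy at most $2/\tau$. Let $\hat y^k$ be its nearest point in $\prod_AY_A$. The trajectory is independent of the partition, so Theorem 1 and Lemma 1 give

$$\mathbb E\|\hat y-y_\circ\|_\omega+\mathbb E\|\hat y-y\|_\omega=O(\delta). \tag{12}$$

**Occupation measures.** Let $\check x_i^k$ be the empirical law of $(s_i^t,a_i^t)$ over slot $k$. Let $\eta_i^k$ be the $\ell^1$ residual of (2) at $\check x$. Writing $\mathbf 1_s$ for a point mass,

$$\eta_i^k\le\frac4W+\Big|\frac2W\sum_{t\in k}\big(\mathbf 1_{s_i^{t+1}}-\mathbb P_i(\cdot|s_i^t,a_i^t,z_i^t)\big)\Big|_{\ell^1}+\frac{4L_z}W\sum_{t\in k}|z_i^t-\hat z_i^k| .$$

The first term arises because $k+1$ and $k'$ differ in at most one time. The second is a martingale average that does not involve $\hat y$, and its expectation is at most $\sqrt{2S/W}=O(\delta)$. Within a window, the weights $\omega_t$ differ by a factor of at most $\gamma^{-W}=1+O(\delta^2)$. Hence (1) and (12) give $\mathbb E\sum_t\omega_tN^{-1}\sum_i\eta_i^t=O(\delta)$.

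In each slot, keep the conditional action law $\check x_i^k(a|s)$, with the passive action at unvisited states. Together with $\hat z_i^k$, it defines a transition matrix that contracts differences of distributions by $1-\theta$ in $\ell^1$. Let $x_i^k,x_i^{k'}$ be the periodic stationary state-action laws obtained by alternating the two matrices of a window. They satisfy (2).

The errors $\kappa_k=|x_i^k-\check x_i^k|_{\ell^1}$ equal the errors in the state marginals. They therefore obey $\kappa_{k'}\le(1-\theta)\kappa_k+\eta_i^k$, and likewise with $k,k'$ exchanged. Adding these inequalities gives $\kappa_k+\kappa_{k'}\le(\eta_i^k+\eta_i^{k'})/\theta$. Thus

$$\mathbb E\sum_t\frac{\omega_t}N\sum_i|x_i^t-\check x_i^t|_{\ell^1}=O(\delta). \tag{13}$$

**Score.** In the realized reward, replace $z$ by $\hat z$, then $\omega$ by its slot averages, then $\check x$ by $x$. By (12) and (13), $\mathbb E\,\mathrm{Rew}\ge v^\pi-O(\delta)$.

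The measures $\check x$ respect the budget, so the expected budget term in $\mathrm{Err}$ is $O(\delta)$. Their injections are $\bar u$. Since $\omega$ is nonincreasing, $\mathcal K$ contracts $\|\cdot\|_\omega$, and

$$\|\hat y-\mathcal K\hat u\|_\omega\le\|\hat y-y_\circ\|_\omega+\|\mathcal Ku-\mathcal K\bar u\|_\omega+\|\bar u-\hat u\|_\omega .$$

The three terms have expectation $O(\delta)$ by (12), Lemma 1 and (13), respectively. Hence $\mathbb EF^\star\ge\mathbb EF\ge v^\pi-O(\delta)$. Take the supremum over $\pi$. ∎

### B.5 Proof of Proposition 3

Define $F_{\mathcal A}$ like $F$, but delete from each power $P^m$ in $\mathcal K$ the entries joining different cells. For every plan, $|F-F_{\mathcal A}|\le\Lambda\chi$, where

$$\chi=(1-\alpha)\sum_{m<B}\alpha^m\Pr(X_0,X_m\text{ lie in different cells}\mid\mathcal A),\qquad\mathbb E\chi\le\delta .$$

It suffices to maximize $F_{\mathcal A}$ within $O(\delta)$. Apart from the budget penalty, $F_{\mathcal A}$ is a sum of terms $F_A$, each involving only cell $A$. Since $|A|/N\le\bar d\,w(A)$, we have $|F_A|\le(\bar d+\Lambda)w(A)$.

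An *allowance* is a vector $\sigma\in\{0,\delta,\dots,1\}^{2J}$. Let $\operatorname{val}(A,\sigma)$ be the largest admissible $F_A$ subject to $\sum_{i\in A}p_i^k\le\sigma_k|A|$ in every slot. Passive actions make this feasible. We compute it by solving one linear program for each of the $|Y_A|^{2J}$ target sequences.

It remains to choose one allowance per cell to maximize

$$\sum_A\operatorname{val}(A,\sigma_A)-\Lambda\sum_t\frac{\omega_t}N\Big(\sum_A\sigma_A^t|A|-M\Big)_+ . \tag{14}$$

Every choice yields a plan whose $F_{\mathcal A}$ is at least (14). Conversely, rounding usage upward shows that the optimum of (14) is at least $\max F_{\mathcal A}-\Lambda\delta$.

At most $J/\delta$ cells have $w(A)>\delta/J$, and we enumerate their allowances. For the other cells, relax each choice to a distribution over allowances and solve the resulting linear program. Fix the $2J$ total allowances at their optimal values, and take a basic optimal solution. There is one equality per cell and $2J$ further equalities, so at most $2J$ cells are fractional. They have total weight at most $2\delta$, and rounding them arbitrarily costs $O(\delta)$. ∎

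### B.6 Proofs of Theorem 2 and Corollary 1

Propositions 1–3 give $\mathbb Ev^\pi\ge v^\star-O(\delta)$. Choose $\delta$ so that the error is at most $\varepsilon$. With the parameters (3),

$$\Delta(\tau)=\Psi(4/\tau)-\Psi(\delta^3/(160\tau)).$$

For bounded nondecreasing $\Psi$ and $\kappa>1$, telescoping gives

$$\int_0^\infty\big(\Psi(\kappa x)-\Psi(x)\big)\frac{dx}x=\big(\Psi(\infty)-\Psi(0+)\big)\log\kappa .$$

Thus $h=\Delta/\log(640/\delta^3)$ has integral at most $\log N$. The running time follows from Proposition 3 and the bound $|Y_A|\le(3\sqrt D/\delta)^D$.

For the corollary, apply Markov's inequality to $h$ at the levels $(\log\log N)/(2C)$ and $(\log N)/(\zeta K\log2)$. Below the first level, the extra factor in the running time is at most $\exp(e^C\sqrt{\log N})=N^{o(1)}$. Below the second, it is at most $\exp(e^CN^{2C/(\zeta K)})$. ∎

### B.7 Proof of Theorem 3

There is $\eta_0>0$ such that it is NP-hard to find, in a cubic graph, a cut whose edge fraction is within $\eta_0$ of the maximum fraction $\mathrm{OPT}$ (Berman & Karpinski, 1999; Alimonti & Kann, 2000). The reduction from 3-SAT is polynomial. Under rETH, there is therefore $c_0>0$ such that this task cannot be done in time $\exp(O(n^{c_0}))$ on $n$-vertex graphs.

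In this proof, inner products use uniform probability weights, and $O(\cdot)$ is absolute in Steps 1–4.

**Step 1: a quadratic form.** Let $G$ consist of two disjoint copies of the input graph, with $n$ vertices in total. Let $A_G$ be its adjacency matrix divided by 3, and let $\Pi$ project onto constants. Put

$$L_0=(2I-A_G-\Pi)/4,\qquad\mathcal Q(f)=\langle f,L_0f\rangle .$$

Then $I-L_0$ is symmetric and stochastic, and $\|L_0\|_{\infty\to\infty}\le1$. On mean-zero functions, the spectrum of $L_0$ lies in $[1/4,3/4]$.

For sign vectors, $\mathcal Q(\sigma)=(2\operatorname{cut}(\sigma)+\operatorname{Var}\sigma)/4$. By convexity, any $f\in[-1,1]^n$ can be rounded coordinate by coordinate to a sign vector without decreasing $\mathcal Q$. The maximum on the cube is therefore $\mathcal Q^\star=(2\,\mathrm{OPT}+1)/4$. It is attained by a vector $\sigma^\star$ that uses opposite optimal cuts on the two copies. Any $f$ with $\mathcal Q(f)\ge\mathcal Q^\star-\eta_0/2$ yields a cut of value at least $\mathrm{OPT}-\eta_0$ on one copy.

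**Step 2: the network.** Let $g\ge2$ be an integer constant chosen below, and set $\tau_0=2^{g+1}$. The network has components $j=0,\dots,g-1$, each with vertex set $[n]^K$. On component $j$, set

$$P=I-L_j,\qquad L_j=\sum_{k=1}^K2^{-(gk+j)}L_0^{(k)},$$

where $L_0^{(k)}$ is the matrix of Step 1 acting on coordinate $k$. This $P$ is symmetric, stochastic and positive semidefinite. Take $1-\gamma=2^{-g(K+2)}$.

For each $\tau\in[\tau_0,2^K\tau_0]$, we have $\tau(1-\gamma)\le2^{-g}$. There is also a unique pair $(k,j)$ with

$$\vartheta:=(\tau-1)2^{-(gk+j)}\in[1,2).$$

We work on that component. In the variables of (4), the dynamics are $y^0=-\mathbf 1$ and $y^{t+1}=\alpha Py^t+(1-\alpha)u^t$. Equivalently,

$$u^t-y^t=\tau(y^{t+1}-y^t)+(\tau-1)L_jy^t. \tag{15}$$

**Step 3: a good cut gives a good policy.** Define $y^\star(x)=\sigma^\star(x_k)/3$ and $u^\star=y^\star+\vartheta L_0^{(k)}y^\star$. Then $|u^\star|\le1$, and $(u^\star,y^\star)$ is a fixed point of (15).

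Activate independently across arms and times, with $\mathbb Eu^t=u^\star$. Each coordinate satisfies $\mathbb E|y^t-y^\star|\le2\alpha^t+\tau^{-1/2}$. Since the reward is Lipschitz, the component's optimal value is at least

$$\vartheta\mathcal Q^\star/36-O(2^{-g/2}). \tag{16}$$

**Step 4: every trajectory encodes cuts.** Split $y=y_{\rm s}+y_{\rm f}$, where $y_{\rm s}$ is the average over the first $k-1$ coordinates. Split $u$ likewise. This decomposition is orthogonal and commutes with $P$.

On the second summand, $L_j\succeq\ell I$ with $(\tau-1)\ell\ge2^{g-2}$. Also $y^0_{\rm f}=0$ and $\|y_{\rm f}^{t+1}\|_2\le\alpha(1-\ell)\|y_{\rm f}^t\|_2+1-\alpha$. Therefore

$$\langle u_{\rm f}^t-y_{\rm f}^t,y_{\rm f}^t\rangle\le\|y_{\rm f}^t\|_2\le\frac1{1+(\tau-1)\ell}\le2^{2-g}.$$

On the first summand, $(\tau-1)L_j$ differs from $\vartheta L_0^{(k)}$ by an operator of norm $O(2^{-g})$. By (15),

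$$\langle u_{\rm s}^t-y_{\rm s}^t,y_{\rm s}^t\rangle\le\tfrac\tau2\big(\|y_{\rm s}^{t+1}\|_2^2-\|y_{\rm s}^t\|_2^2\big)+\vartheta\langle y_{\rm s}^t,L_0^{(k)}y_{\rm s}^t\rangle+O(2^{-g}).$$

Summation by parts bounds the discounted average of the first term by $\tau(1-\gamma)/2\le2^{-g}$.

Let $f^t$ be $3y_{\rm s}^t$ clipped to $[-1,1]$. Using $\|L_0\|_{\infty\to\infty}\le1$ and Jensen's inequality,

$$\langle y_{\rm s},L_0^{(k)}y_{\rm s}\rangle-\tfrac19\langle f,L_0^{(k)}f\rangle=\big\langle y_{\rm s}-\tfrac f3,\,L_0^{(k)}(y_{\rm s}+\tfrac f3)\big\rangle\le\tfrac43\big\|(|y|-\tfrac13)_+\big\|_1 .$$

Since $4\vartheta/3<3$, the penalty in (4) absorbs this error. Along every trajectory, the normalized discounted reward on the component is thus at most

$$\frac\vartheta{36}\big[\langle f^t,L_0^{(k)}f^t\rangle\big]_\gamma+O(2^{-g}). \tag{17}$$

The inner product in (17) is the average of $\mathcal Q$ over the restrictions of $f^t$ to lines in direction $k$.

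**Step 5: extracting a cut.** For any $N\ge gn^K$, use as many disjoint copies of the network as fit, and pad with isolated vertices carrying self-loops. Copies of component $j$ contain at least $N/(2g)$ arms. Since $M=N$, the problem separates over components. A controller with expected gap $\varepsilon_0$ therefore has expected gap at most $2g\varepsilon_0$ on a random copy of component $j$.

Draw such a copy, a time $t$ with probability $(1-\gamma)\gamma^t$, and a uniformly random line in direction $k$. Simulate the controller to time $t$, and let $f$ be the restriction of $f^t$ to that line. By (16) and (17),

$$\mathbb E[\mathcal Q^\star-\mathcal Q(f)]=O(g\varepsilon_0+2^{-g/2}).$$

Choose $g$ large and then $\varepsilon_0$ small, so that this is at most $\eta_0/20$. By Markov's inequality and Step 1, we obtain a cut within $\eta_0$ of optimal with probability at least $0.9$. Aborting when $t>10/(1-\gamma)$ loses probability at most $e^{-10}$. The reduction uses $N^{O(1)}$ decisions.

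**Step 6: sizes.** For item 1, take $K$ constant with $\tau\le2^K\tau_0$, and $N=gn^K$. The reduction is then polynomial.

For item 2, let $N$ be the least integer with $N^{1/K(N)}\ge n^2$. It exists because $N^{1/K(N)}\ge(\log N)^{1/c}$ for large $N$. For large $n$, we have $N\ge gn^K$. Minimality of $N$ and monotonicity of $K$ give $N^{1/K}\le2n^2$, so

$$\log N\le N^{c/K}\le(2n^2)^c .$$

The assumed controller would therefore find the cut in time $\exp(O(n^{2c}))$. Taking $c\le c_0/2$ contradicts rETH. ∎

## C LIMITATIONS

The theorems do not cover the whole DDE-RMAB model. Reversibility is used throughout Theorem 1, and the directed case remains open. State-dependent injections create feedback that can persist across episodes, and our argument does not handle them.

The model must be known. The index is randomized and time-dependent, and it is not a Whittle index. Finally, the constant in the offline running time is doubly exponential in a polynomial of $1/\varepsilon$. The results describe the complexity of planning, and we make no empirical claims.
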